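# The Terrace Optimizer

Claude

*Autonomous unpublished manuscript*

**Near-exact orthogonalization at an amortized cost proportional to the tokens seen, and the rank it takes to follow a polar factor**

## Abstract

An expert in a mixture-of-experts model sees few tokens, yet Muon orthogonalizes its $m\times n$ momentum ($m\le n$) from scratch at every step. Echelon lowers that cost by giving up the flat spectrum. We ask whether orthogonalization can instead be paid for by the token, and show that it can.

Our method, Terrace, is deterministic. Its update is always the exact polar factor of a nearby matrix, with alignment at least $1-\varepsilon$ and no assumption on the spectrum. Given the gradient as per-token outer products, it costs $O(mn/\varepsilon)$ amortized operations per token. We count exact real arithmetic and charge an SVD its classical cubic price.

Terrace never forms its update. For methods that store the update and change it by thin products, we determine the rank they need. Suppose there are at most $B\le m$ tokens per step and cancellation does not collapse the momentum's nuclear norm. For online rules with spectral norm at most one and expected alignment $1-\varepsilon$, the optimal expected amortized rank per step is

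$$\Theta\Big(\min\Big\{m,\ B\log\frac{2m}{B\varepsilon}\,\log\frac1\varepsilon\Big\}\Big),\qquad 0<\varepsilon<1 .$$

Terrace's saving is asymptotic and requires $B\ll\varepsilon m$. We report no experiments.

## 1 Introduction

The Echelon report [12] finds Muon [13] most expensive on mixture-of-experts (MoE) models. The forward and backward passes pay only for active parameters, while the optimizer pays for all of them. Echelon responds by flattening the top $r$ singular directions of the momentum and scaling the rest. The report traces its remaining loss gap to that unflattened tail.

We ask whether the mismatch is necessary. *Can a flat, nearly optimal update be had at a cost proportional to the tokens an expert receives?*

The report notes that an expert with $B$ tokens has a gradient of rank at most $B$, and argues from this that a small head captures more of its momentum. But a momentum accumulates many gradients and can have full rank. What always has low rank, up to a scalar, is its *change*. We therefore keep old tails flat and reuse them, removing the few directions that new tokens disturb.

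**Contributions.**

- **Method** (Section 3). Nested head–tail splits, refreshed on a binary schedule, with the weights stored in the same nested frames.
- **Accuracy and cost** (Theorems 1 and 2). Alignment $1-\varepsilon$, spectral norm at most one and nearly maximal flatness on every input, at $O(mn/\varepsilon)$ amortized exact operations per token.
- **A rank law** (Theorems 3 and 4). Matching bounds on the rank by which an accurate online update must change, for streams without severe cancellation. For fixed $\varepsilon$ that restriction is unnecessary.

**Table 1.** Results at a glance, for one matrix with $B\le m$ tokens per step and schoolbook products.

| Method | Operations per step | Worst-case quality |
|---|---|---|
| Forward and backward pass | about $6mnB$ | not applicable |
| Polar factor by SVD | $O(m^2n)$ | alignment 1 |
| Echelon, rank $r$, unpolished | $O(mnr)$ | score at most $4\sqrt{r/m}$ |
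| Dense update changed online by thin products | $\Omega(mnB\log(2m/B))$ | any fixed positive alignment |
| Terrace | $O(mnB/\varepsilon)$, amortized | alignment at least $1-\varepsilon$ |

**Organization.** Section 2 fixes notation and Section 3 describes Terrace. Section 4 states the theorems, and Section 5 applies them to the MoE cost model. Sections 6–9 cover limitations, related work, open problems and conclusions. Appendix A contains the proofs.

## 2 Background: what the update should be and how the momentum moves

### 2.1 The polar factor

For a compact SVD $M=U\Sigma V^\top$, let $\mathrm{polar}(M)=UV^\top$, with $\mathrm{polar}(0)=0$. Following [12], the *alignment* of an update $O$ is $\langle M,O\rangle/\|M\|_*$, and its *score* is the alignment divided by $\|O\|_2$. Flatness is measured by the stable rank $\|O\|_F^2/\|O\|_2^2$. We write $\mathrm{tail}_r(M)$ for $M$ with its $r$ leading singular triples removed, breaking ties arbitrarily.

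A *concave spectral sum* is a function $\Psi(M)=\sum_i\psi(\sigma_i(M))$, where $\psi$ is concave and nondecreasing on $[0,\infty)$ and $\psi(0)=0$. The nuclear norm and the rank are examples. Rotfel'd's inequality [17] states that

$$\Psi(A+A')\le\Psi(A)+\Psi(A'). \tag{1}$$

Equality holds when $A$ and $A'$ have orthogonal column spaces and orthogonal row spaces.

### 2.2 Token streams

A *stream* is a sequence

$$M_0=0,\qquad M_t=\mu M_{t-1}+G_t,\qquad 0<\mu\le1,$$

where each $G_t$ is given as a list of outer products $uv^\top$, called *tokens*. Backpropagation through a linear layer produces this list.

Alignment ignores positive scaling, so we work with $X_t=\mu^{-t}M_t$, a plain running sum of rescaled tokens. For Nesterov momentum $G_t+\mu M_t$, enter each token with weight $\mu^{-t}+\mu^{-t-1}$, take the step, and enter it again with weight $-\mu^{-t-1}$. Theorems 1 and 2 therefore cover that variant too.

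## 3 The Terrace optimizer

### 3.1 Keeping the tail

Split the momentum into a head and a tail $T=U\Sigma V^\top$. As tokens arrive, let $\Pi$ project onto the vectors orthogonal to all the new $U^\top u$ and $V^\top v$. The *trimmed* polar factor $U\Pi V^\top$ is still flat. It is orthogonal, on both sides, to the head and to every new token, so the head and the tokens can be orthogonalized separately. Echelon's two parts are orthogonal on one side only, which is where its $\sqrt2$ comes from.

After $k$ tokens, trimming has changed the tail by a matrix of rank at most $4k$ and norm at most $\|T\|_2$. A head of rank $qk$ has $qk$ singular values at least that large. The relative loss is therefore $O(1/q)$.

### 3.2 Splitting again

The head and the new tokens form a smaller instance of the same problem. We split it again, with half the rank and twice the frequency. Each level's loss is charged to different singular values, so the number of levels does not enter the error.

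### 3.3 Reference algorithm

Set $q=11+\lceil16/\varepsilon\rceil$. Let $J\ge0$ be the least integer with $q2^{J+1}\ge m$. The head ranks are $r_0=0$ and $r_j=q2^j$ for $1\le j\le J$.

> **Algorithm 1. Terrace.** Start with $X=T_0=\dots=T_J=0$.
>
> *On the $i$-th token $uv^\top$:* set $X\leftarrow X+uv^\top$. Then, for $j=J,\dots,0$:
>
> - If $2^j$ divides $i$, **refresh**. Set $T_j\leftarrow\mathrm{tail}_{r_j}(X-\sum_{l>j}T_l)$, take its compact SVD $U_j\Sigma_jV_j^\top$, and set $\Pi_j\leftarrow I$.
> - Otherwise **trim**. Restrict the range of the orthogonal projector $\Pi_j$ to vectors orthogonal to $U_j^\top u$ and $V_j^\top v$.
>
> *On a training step:* set $W\leftarrow W-\eta O$, where $O=\sum_jZ_j$ and $Z_j=U_j\Pi_jV_j^\top$.

### 3.4 Implementation: nested frames

Run literally, Algorithm 1 does full-size work at every level. We instead store level $j$ in an orthonormal frame for the head and new tokens of level $j+1$. Its matrices then have side $O(q2^j)$. Each level also accumulates its own share of the weight change, and passes it upward only when its frame is replaced. A product with $W$ goes down the frames and back up, at a cost that forms a geometric series. Appendix A.2 gives the details.

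## 4 Theory: accuracy, cost and rank

### 4.1 Setting and definitions

We count exact real operations, including square roots. An SVD of an $a\times b$ matrix with $a\le b$ is charged $O(a^2b)$, as in [12]. Constants are absolute unless stated otherwise.

A stream has *batch size* $B$, where $1\le B\le m$, if every step has at most $B$ tokens. For $\chi\ge1$, it is *$\chi$-steady* if

$$\mu^{t-t'}\|M_{t'}\|_*\le\chi\|M_t\|_*\qquad\text{for all }t'\le t .$$

This limits only how far cancellation can shrink the momentum. Growth and conditioning are unrestricted.

An *online rule* chooses $O_t$ from $M_1,\dots,M_t$, possibly at random, with $O_0=0$. It is *$\varepsilon$-accurate* on a class of streams if, for every stream in the class and every $t$,

$$\|O_t\|_2\le1,\qquad \mathbb E\langle M_t,O_t\rangle\ge(1-\varepsilon)\|M_t\|_* .$$

Its *rank cost* on the class is the least $R$ such that $\mathbb E\sum_{t'\le t}\mathrm{rank}(O_{t'}-O_{t'-1})\le Rt$ for all these streams and all $t$. Throughout, $0<\varepsilon<1$.

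### 4.2 Main theorems

**Theorem 1 (Accuracy).** *On every stream and at every step, Terrace's update is $O_t=\mathrm{polar}(\tilde M_t)$ for a matrix $\tilde M_t$ satisfying*

$$\Psi(M_t-\tilde M_t)\le\tfrac\varepsilon2\,\Psi(M_t)$$

*for all concave spectral sums $\Psi$. In particular, every nonzero singular value of $O_t$ equals one, and*

$$\langle M_t,O_t\rangle\ge(1-\varepsilon)\|M_t\|_*,\qquad \mathrm{rank}\,O_t\ge(1-\tfrac\varepsilon2)\,\mathrm{rank}\,M_t .$$

The guarantee is deterministic, so tokens may depend on earlier updates. In the terminology of [12], Terrace is $(1-\varepsilon,1)$-certified. Under the smoothness and noise assumptions of [12, Theorem 1], its convergence bound is at most $1/(1-\varepsilon)$ times that of the exact polar factor. No hypothesis on the tail is needed.

**Theorem 2 (Cost).** *Terrace can process any interleaving of $N$ tokens, $t$ training steps and $N'$ exact products $Wx$ or $W^\top y$ with the current weights in*

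$$O\big(mn(1+N/\varepsilon+N')+t\big)$$

*operations, storing $O(mn)$ numbers.*

**Theorem 3 (Sufficient rank).**

*(a) On all streams of batch size $B$, Terrace has rank cost $O(\varepsilon^{-1}B\log(2m/B))$.*

*(b) On $\chi$-steady streams of batch size $B$, some $\varepsilon$-accurate online rule has rank cost*

$$O\Big(\min\Big\{m,\ B\log\frac{2\chi m}{B\varepsilon}\,\log\frac1\varepsilon\Big\}\Big).$$

*The rule is deterministic when $\varepsilon\le1/2$.*

**Theorem 4 (Necessary rank).** *For every $\mu\in(0,1]$, every online rule that is $\varepsilon$-accurate on $1$-steady streams of batch size $B$ has rank cost*

$$\Omega\Big(\min\Big\{m,\ B\log\frac{2m}{B\varepsilon}\,\log\frac1\varepsilon\Big\}\Big).$$

The last two bounds match whenever $1\le\chi\le2m/(B\varepsilon)$. For fixed $\varepsilon$, part (a) shows that the optimal rank cost on unrestricted streams has order $B\log(2m/B)$.

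A method that adds thin products to a dense $O_t$ pays about $2mn$ operations per unit of rank, so it must pay this logarithm. Terrace's update changes by just as much rank. Most of that change takes place in small frames, where it is cheap.

For comparison, rebuilding a head and a scaled tail at each step requires rank proportional to $m$.

**Proposition 5 (Scaled tails).** *For $1\le r<m$ there is a matrix $M$ for which every nonzero $O=cM+L$ with $\mathrm{rank}\,L\le r$ has score at most $4\sqrt{r/m}$.*

This covers unpolished Echelon with any frame and any tail scale. A stream with one token per step can reach this $M$.

## 5 Where Terrace fits: the cost model

Take $E$ experts, $k$ active per token, and $n_{\rm tok}$ tokens per step. For one weight matrix per expert, the forward and backward passes cost about $6k\,n_{\rm tok}mn$ operations. Newton–Schulz costs $\Theta(Em^2n)$. Summing Theorem 2 over the experts gives, apart from initialization and $O(E)$ scalar operations per step,

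$$\frac{\text{optimizer}}{\text{training compute}}=
\begin{cases}\Theta\Big(\dfrac Ek\cdot\dfrac m{n_{\rm tok}}\Big)&\text{Muon},\\[2mm]
O(1/\varepsilon)\ \text{amortized}&\text{Terrace}.\end{cases}$$

The first line is equation (9) of [12]. The second holds for every width, batch size and routing pattern.

The report also asks for a flat tail within an $O(mnr)$ budget. Theorems 1 and 2 supply one, in the amortized sense, whenever $B=O(\varepsilon r)$.

## 6 Limitations

- **Regime.** Terrace beats recomputation only when $B\ll\varepsilon m$. With the example values $E/k=32$ and $m=2560$ from [12], even $B<m$ needs fewer than about 82,000 tokens per step. We claim no saving at that report's 256k-token batch.
- **Operations, not time.** The constants are large, refreshes come in bursts, and we have not studied rounding or GPU kernels.
- **Scope of the rank law.** Theorem 3(b) bounds rank only. Theorem 4 concerns additive changes to the update and does not cover rules that rescale it for free.
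- **Worst-case streams.** The hard streams have $\mu^{-t}\|M_t\|_*$ eventually constant, so their gradients shrink when $\mu<1$. Training streams may be easier.

## 7 Related work

**Cheaper Muon.** Better polynomial schemes [2, 7] still use full-size products. Dion [1] tracks a subspace and uses error feedback. The low-rank guarantee of He, Deng and Lu [11] contains the nuclear norm of the discarded part, and Echelon's rate assumes a small tail loss. The guarantee for block orthogonalization degrades with the number of blocks [14]. Periodic spectral correction has been motivated by a perturbation bound that needs singular values bounded away from zero [15].

**Updating matrix functions.** This is the closest earlier work. Beckermann, Cortinovis, Kressner and Schweitzer [4] approximate low-rank updates of the matrix sign function. Shmueli, Drineas and Avron [18] treat square roots, with an application to polar factors. These are upper bounds for one update and depend on spectral information. Rational approximation suggests rank $\log(\text{condition number})\cdot\log(1/\varepsilon)$ per token. Theorem 3(b) uses that classical idea, with the trapezoidal rule [19]. Our addition is the bookkeeping that removes the condition number over an unbounded stream.

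**Updating the SVD.** Gu and Eisenstat [10] update an SVD in $O(mn\log^2(1/\delta))$ operations at precision $\delta$. Multiplying the resulting factors is still cubic. Keeping the weights in the moving singular bases should avoid that product at a polylogarithmic overhead, and may be preferable for very small $\varepsilon$. We have not analyzed that route.

**Borrowed tools.** The refresh schedule follows the logarithmic method of Bentley and Saxe [5]. Brand [6] also defers changes of basis. Charging discarded mass to many larger singular values resembles the analysis of Frequent Directions [16]. Orthogonal Cauchy matrices like the one in Lemma 6 are known [8]. That a rank-one change disturbs a spectral projector at every scale is the phenomenon behind Anderson's orthogonality catastrophe [3, 9].

**What is new here.** We know of no earlier method with alignment $1-\varepsilon$ on every stream at $O_\varepsilon(mn)$ operations per token. We also know of no amortized rank lower bound for this problem. A single-update lower bound does not give one, because a rule may postpone and merge its corrections.

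## 8 Directions for future work

- Replace $1/\varepsilon$ in Theorem 2 by a polylogarithm in $1/\varepsilon$ alone.
- Find the optimal rank for small $\varepsilon$ without steadiness.
- Test whether two or three levels pay off in small-batch training.

## 9 Conclusion

In exact arithmetic, a flat and nearly optimal Muon update can be obtained at an amortized cost proportional to the active parameters. At fixed accuracy, the update must change by rank of order $B\log(2m/B)$ per step in the worst case. Nested frames keep that logarithm out of the operation count.

## Appendix A: Proofs

We use the rescaled stream $X_t$ throughout.

### A.1 Proof of Theorem 1

Fix a moment just after a token has been processed, and count the start as a refresh of every level. Put $C_j=X-\sum_{l\ge j}T_l$, so that $C_{J+1}=X$.

The last refresh of level $j$ split the then current $C_{j+1}$ into a head $H_j$ and the tail $T_j$. Call the later tokens *pending at level $j$*. There are fewer than $2^j$ of them. No higher level has been refreshed since, so

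$$C_j=H_j+\sum_{\text{pending at }j}uv^\top . \tag{2}$$

In particular $C_0=0$ and $X=\sum_jT_j$. Define

$$\tilde T_j=U_j\Pi_j\Sigma_j\Pi_jV_j^\top,\qquad \tilde X=\sum_j\tilde T_j .$$

The matrix $\Pi_j\Sigma_j\Pi_j$ is positive semidefinite with the same range as $\Pi_j$. Hence $\mathrm{polar}(\tilde T_j)=Z_j$.

**Orthogonality.** Let $\mathcal L_j$ be the span of the columns of $H_j$ and the vectors $u$ pending at level $j$. Define $\mathcal R_j$ likewise for rows.

For $j\ge1$, the matrix last split by level $j-1$ is $H_j$ plus either $0$ or $2^{j-1}$ tokens pending at level $j$. Every token pending at level $j-1$ is also pending at level $j$. Thus $\mathcal L_j$ contains both $\mathcal L_{j-1}$ and the columns of $T_{j-1}$. By induction it contains the columns of $T_l$, and hence of $\tilde T_l$, for every $l<j$.

The columns of $\tilde T_j$ are orthogonal to $\mathcal L_j$, because $U_j^\top H_j=0$ and $\Pi_jU_j^\top u=0$ for pending $u$. The same argument applies to rows. The $\tilde T_j$ are therefore mutually orthogonal on both sides, which gives

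$$O=\mathrm{polar}(\tilde X),\qquad \Psi(\tilde X)=\sum_j\Psi(\tilde T_j).$$

**Error.** We have $\tilde T_0=T_0$. Let $j\ge1$ and suppose $\tau=\|T_j\|_2>0$. The kernel of $\Pi_j$ has dimension at most $2\cdot2^j$, so $\Sigma_j-\Pi_j\Sigma_j\Pi_j$ has rank at most $4\cdot2^j$. It is a difference of positive semidefinite matrices of norm at most $\tau$, so its norm is at most $\tau$. Thus

$$\Psi(T_j-\tilde T_j)\le4\cdot2^j\,\psi(\tau).$$

Now count singular values that are at least $\tau$.

1. The head $H_j$ has $q2^j$ of them.
2. Adding at most $2^{j-1}$ tokens loses at most $2^{j-1}$, by Weyl's inequalities.
3. Removing the head of level $j-1$ loses at most $q2^{j-1}$.
4. Trimming level $j-1$ loses at most $2\cdot2^{j-1}$, by Cauchy interlacing.

So $\Psi(\tilde T_{j-1})\ge(q-3)2^{j-1}\psi(\tau)$. Summing over $j$ and using (1),

$$\Psi(X-\tilde X)\le\frac8{q-3}\Psi(\tilde X)\le\frac8{q-3}\big(\Psi(X)+\Psi(X-\tilde X)\big).$$

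Hence $\Psi(X-\tilde X)\le\frac8{q-11}\Psi(X)\le\frac\varepsilon2\Psi(X)$.

Taking $\Psi=\mathrm{rank}$ gives the rank bound. Taking the nuclear norm gives

$$\langle X,O\rangle\ge\|\tilde X\|_*-\|X-\tilde X\|_*\ge\|X\|_*-2\|X-\tilde X\|_*\ge(1-\varepsilon)\|X\|_* .\qquad∎$$

### A.2 Proof of Theorem 2

For $1\le j\le J$, keep orthonormal bases of $\mathcal L_j$ and $\mathcal R_j$. Each has at most $(q+1)2^j<2m$ vectors. Store them as matrices $F_j,F_j'$ of coordinates in the bases of level $j+1$. Level $J+1$ uses the standard bases.

Level $j$, for $0\le j\le J$, also stores $\Pi_j$. In the coordinates of level $j+1$ it stores $C_{j+1},U_j,V_j,Z_j$ and an accumulator $S_j$. The weights are represented by

$$W^{(0)}=S_0,\qquad W^{(j)}=S_j+F_jW^{(j-1)}F_j'^\top,\qquad W=W^{(J)} . \tag{3}$$

Initially $S_J$ holds the initial weights and the other accumulators are zero.

Put $w_J=mn$ and $w_j=(q2^j)^2$ for $j<J$. Level $j$ stores $O(w_j)$ numbers, and $\sum_jw_j=O(mn)$.

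**Product.** Applying (3) recursively to a vector costs $O(\sum_jw_j)$. The transpose is the same.

**Token.** Pass $u$ and $v$ down the levels. At level $j$, add their outer product to $C_{j+1}$. Append any nonzero Gram–Schmidt residual, normalized, to $F_j$ or $F'_j$, and pad the coordinates at level $j-1$ with zeros. A trim consists of at most two operations

$$\Pi_j\leftarrow\Pi_j-ee^\top,\qquad Z_j\leftarrow Z_j-(U_je)(V_je)^\top,$$

where $e$ is the normalization of $\Pi_jU_j^\top u$, and then of $\Pi_jV_j^\top v$, if nonzero. All of this costs $O(w_j)$.

**Training step.** Set $S_j\leftarrow S_j-\eta Z_j$ at every level, at cost $O(mn)$. Since $O$ does not change between tokens, add up learning rates in one scalar and apply them just before the next token or product.

**Refresh.** Suppose levels $0,\dots,j^*$ are due. For $j=1,\dots,j^*$ in increasing order, add $F_jS_{j-1}F_j'^\top$ to $S_j$ and clear $S_{j-1}$. This preserves $W$. Then, for $j=j^*,\dots,0$, take the SVD of $C_{j+1}$. Its head supplies the new $F_j,F'_j$ and a diagonal $C_j$. Its tail supplies $U_j,V_j,Z_j$.

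For $j<J$ this costs $O((q2^j)^3)$. For $j=J$ it costs $O(m^2n)$, and $m\le q2^{J+1}$. In both cases the cost is $O(q2^jw_j)$, and it is incurred $\lfloor N/2^j\rfloor$ times. All refreshes together cost $O(qmnN)$. ∎

### A.3 Proof of Theorem 3

**(a)** By (2), and by $m\le q2^{J+1}$ at the top level, $\mathrm{rank}\,Z_j\le(q+1)2^{j+1}$.

The levels with $2^j<B$ have total rank $O(qB)$, so their sum changes by rank $O(qB)$ per step. There are at most $\log_2(2m/B)$ other levels. Each changes by rank at most 2 per trim and by $O(q2^j)$ per refresh, which amortizes to $O(q)$ per token.

**(b)** The exact polar factor has rank cost at most $m$, so we prove the other bound. First let $\varepsilon\le1/2$.

*One pole.* For $y>0$ put $\varphi_y(A)=2yA(A^\top A+y^2I)^{-1}$. It sends a singular value $\sigma>0$ to $\operatorname{sech}\log(\sigma/y)$. It is also the upper right block of

$$2y\left(\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}-\mathrm iyI\right)^{-1}.$$

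The resolvent identity therefore gives

$$\mathrm{rank}\big(\varphi_y(A)-\varphi_y(A')\big)\le2\,\mathrm{rank}(A-A'),\qquad
\|\varphi_y(A)-\varphi_y(A')\|_2\le\frac2y\|A-A'\|_2 . \tag{4}$$

*All poles.* Let $h=1/\log(2/\varepsilon)<1$ and $y_j=e^{jh}$ for $j\in\mathbb Z$. By Poisson summation, for every real $x$,

$$\Big|\frac h\pi\sum_j\operatorname{sech}(x-jh)-1\Big|\le2\sum_{l\ge1}\operatorname{sech}\frac{\pi^2l}h\le\frac\varepsilon{10}. \tag{5}$$

*The rule.* Put $p_t=\max_{t'\le t}\|X_{t'}\|_*$ and $\delta=(\varepsilon B/(50\chi m))^2$. At step $t$, call pole $j$

- *waiting* if $y_j>p_t/(\delta B)$,
- *retired* if $y_j<\delta p_t/B$,
- *live* otherwise.

All poles are waiting at step 0. Since $p_t$ never decreases, a pole can only move forward in the order waiting, live, retired. At most $1+2h^{-1}\log(1/\delta)$ poles are live at once.

Let $t_j\le t$ be the last step at which pole $j$ was waiting. Output $O_t=A_t/(1+\varepsilon/5)$, where

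$$A_t=\frac h\pi\sum_{j\text{ not retired}}\varphi_{y_j}\big(X_t-\mathrm{tail}_B(X_{t_j})\big).$$

*Accuracy.* Let $A_t^\circ$ be the same sum with every argument replaced by $X_t$. We have $\|\mathrm{tail}_B(X_{t_j})\|_2\le p_{t_j}/B<\delta y_j$. Apply (4), and sum a geometric series over the waiting poles using $h/(1-e^{-h})\le2$. This gives

$$\|A_t-A_t^\circ\|_2\le\delta\big(3+2\log(1/\delta)\big)\le5\sqrt\delta\le\varepsilon/10 .$$

By (5), $\|A_t^\circ\|_2\le1+\varepsilon/10$, so $\|O_t\|_2\le1$.

Since $\langle X_t,\varphi_y(X_t)\rangle\le2ym$, the retired poles would have contributed at most $2m\delta p_t/B$ to the inner product with $X_t$. By steadiness this is at most $\frac\varepsilon{10}\|X_t\|_*$. Hence $\langle X_t,A_t\rangle\ge(1-3\varepsilon/10)\|X_t\|_*$, and the rule is $\varepsilon$-accurate.

*Rank.* The waiting poles all act on the rank-$B$ head of $X_t$. Their sum has rank at most $B$ and changes by rank at most $2B$ per step.

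Consider a pole that is live for $k$ steps. Its argument is a fixed matrix of rank at most $B$ plus the gradients of those steps. Its term enters with rank at most $2B$, changes by rank at most $2B$ per step by (4), and leaves with rank at most $(k+1)B$. It thus costs at most $4B$ per live step. The rank cost is at most

$$2B+4B\big(1+2h^{-1}\log(1/\delta)\big),$$

which has the stated order.

For $\varepsilon>1/2$, toss one coin at the start. With probability $2(1-\varepsilon)$ run the rule for accuracy $1/2$, and otherwise output zero. Since $1-\varepsilon\le\log(1/\varepsilon)$, the bound follows. ∎

### A.4 One token that moves every scale

The lower bound uses a rank-one change that preserves all singular values while moving the polar factor in many directions.

**Lemma 6.** *Let $d\ge1$, $h>0$, $s_i=e^{-(i-1)h}$ and $\gamma=e^{-\pi^2/(4h)}$. Put $D=\mathrm{diag}(s_1,\dots,s_d)$ and $\Xi=\mathrm{diag}(1,-1,1,\dots)$. There is a symmetric orthogonal matrix $K$ such that:*

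1. *$D'=(-\Xi K\Xi)DK$ differs from $D$ by rank one;*
2. *$|K_{ii}|\ge\gamma$ for all $i$;*
3. *$I-\mathrm{polar}(D')$ has at least $d/2$ singular values that are at least $2\gamma^2$.*

*Proof.* Let $\Lambda=\Xi D=\mathrm{diag}(\lambda_i)$, and expand

$$\prod_j\frac{z+\lambda_j}{z-\lambda_j}=1+\sum_i\frac{a_i}{z-\lambda_i},\qquad
a_i=2\lambda_i\prod_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.$$

The $j$-th factor in $a_i$ is negative exactly when $j<i$, so $a_i>0$. Put $v_i=\sqrt{a_i}$ and $K_{ij}=v_iv_j/(\lambda_i+\lambda_j)$. Then $\Lambda K+K\Lambda=vv^\top$. Setting $z=-\lambda_j$ in the expansion shows that $Kv=v$.

Multiplying by $K$ on either side gives

$$\Lambda K^2+K\Lambda K=vv^\top=K^2\Lambda+K\Lambda K .$$

So $K^2$ commutes with $\Lambda$ and is diagonal. It fixes $v$, whose entries are nonzero, so $K^2=I$. It follows that $\Lambda-vv^\top=-K\Lambda K$. Multiplying by $\Xi$ gives $D'=D-\Xi vv^\top$, which is (1).

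Let $\theta_{ij}=\tanh(|i-j|h/2)$ and $b_i=\prod_{j-i\text{ odd}}\theta_{ij}$. The function $-\log\tanh(x/2)$ is convex and has integral $\pi^2/4$ over $(0,\infty)$. The midpoint inequality gives

$$b_i\ge\prod_{l=1,3,5,\dots}\tanh^2(lh/2)\ge\gamma .$$

The formula for $a_i$ reads

$$|K_{ii}|=b_i\prod_{j\ne i,\ j-i\text{ even}}\theta_{ij}^{-1},$$

which proves (2).

Finally, $I-\mathrm{polar}(D')=\Xi(\Xi K+K\Xi)K$. Up to signs, $\frac12(\Xi K+K\Xi)$ is the direct sum of the odd and even principal submatrices of $K$. Cauchy's determinant formula gives

$$\big|\det\tfrac12(\Xi K+K\Xi)\big|=\prod_i\Big(|K_{ii}|\prod_{j\ne i,\ j-i\text{ even}}\theta_{ij}\Big)=\prod_ib_i\ge\gamma^d .$$

Its singular values are at most one, so at least half of them are at least $\gamma^2$. ∎

### A.5 Proof of Theorem 4

**A random stream.** Choose $d$, $h$ and integer multiplicities $k_i\ge B$ with $\sum_ik_i\le m$. First build a matrix in which $s_i$ has multiplicity $k_i$, adding at most $B$ singular triples per step.

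From then on, write the current matrix as $X=\sum_is_iQ_i$, where $Q_i=U_iV_i^\top$ collects the $k_i$ singular pairs for $s_i$. Draw independent, uniformly distributed $k_i\times B$ matrices $\Omega_i$ with orthonormal columns, and set

$$\bar U=[U_1\Omega_1,\dots,U_d\Omega_d],\qquad \bar V=[V_1\Omega_1,\dots,V_d\Omega_d].$$

Then $X$ is $\bar U(D\otimes I_B)\bar V^\top$ plus a part orthogonal to it on both sides. The next matrix is

$$X^+=X+\bar U\big((D'-D)\otimes I_B\big)\bar V^\top .$$

By Lemma 6 the change has rank $B$ and preserves the singular values. Thus $M_t=\mu^tX_t$ is a $1$-steady stream of batch size $B$. The rule's current output is independent of the $\Omega_i$. For any fixed $d\times d$ matrix $A$,

$$\mathbb E_\Omega\,\bar U(A\otimes I_B)\bar V^\top=\sum_iA_{ii}\frac B{k_i}Q_i . \tag{6}$$

Let $R$ be the rule's rank cost. Put $\rho=m/B$ and $\ell=\log(1/\varepsilon)$.

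**Case 1: $\ell<20$.** Take $h=\log2$, $k_i=2^{i-1}B$ and $d=\lfloor\log_2(\rho+1)\rfloor$. Then $B/k_i=s_i$ and $\|X\|_*=Bd$. Consider the linear system

$$c_i+\sum_j(-1)^{i+j}K_{ij}^2\,c_j=1,\qquad i=1,\dots,d .$$

The rows of $K$ are unit vectors, so the system is diagonally dominant with margin $2K_{ii}^2\ge2\gamma^2$. It has a solution with $\|c\|_\infty\le1/(2\gamma^2)$.

Let $Y=\sum_ic_iQ_i$ and $C=\mathrm{diag}(c)$. Replacing each singular value $s_i$ by $c_i$ in $X$ and $X^+$ gives

$$Y-Y^+=\bar U\big((C+\Xi K\Xi CK)\otimes I_B\big)\bar V^\top .$$

By (6) and the choice of $c$, we have $\mathbb E_\Omega(Y-Y^+)=X$. Accuracy therefore implies

$$(1-\varepsilon)Bd\le\mathbb E\langle Y_t-Y_{t+1},O_t\rangle .$$

Sum by parts over the steps $t_0,\dots,t_1$, where the initial build ends at $t_0$. Use $\|Y_t\|_2\le1/(2\gamma^2)$, $\|O_t\|_*\le m$ and $\|O_t-O_{t-1}\|_*\le2\,\mathrm{rank}(O_t-O_{t-1})$. The result is

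$$(t_1-t_0+1)(1-\varepsilon)Bd\le\gamma^{-2}(m+Rt_1).$$

Letting $t_1\to\infty$ gives $R\ge\gamma^2(1-\varepsilon)Bd$. Here $\gamma$ is an absolute constant, $1-\varepsilon\ge\ell/21$, and $\log(2\rho/\varepsilon)=O(d)$. This proves the theorem in Case 1.

**Case 2: $\ell\ge20$.** Take $h=20/\ell$, so that $\gamma^4\ge e^{-\ell/2}$. We will choose $d$ and the $k_i$ so that

$$\nu:=\frac{\max_ik_is_i}{\min_ik_is_i}\le e^{\ell/4}. \tag{7}$$

We claim that (7) implies $R\ge Bd/4$.

Let $Q=\mathrm{polar}(X)$ and $\mathcal E=Q-O$. Measure the uncorrected error by the concave spectral sum

$$\Psi(A)=\sum_i\min\Big\{1,\frac{\sigma_i(A)}{2\gamma^2}\Big\}\le\min\Big\{\mathrm{rank}\,A,\ \frac{\|A\|_*}{2\gamma^2}\Big\}.$$

The change $\Delta=Q^+-Q$ equals $\bar U\big((\mathrm{polar}(D')-I)\otimes I_B\big)\bar V^\top$. By Lemma 6, $\Psi(\Delta)\ge Bd/2$.

We next show that the old error is almost orthogonal to $\Delta$. Since $\|O\|_2\le1$,

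$$\|\mathcal EV_i\|_F^2=\|U_i-OV_i\|_F^2\le2\big(k_i-\langle Q_i,O\rangle\big).$$

Hence $\sum_is_i\|\mathcal EV_i\|_F^2\le2(\|X\|_*-\langle X,O\rangle)$, and

$$\mathbb E\|\mathcal E\bar V\|_F^2=\sum_i\frac B{k_i}\,\mathbb E\|\mathcal EV_i\|_F^2\le\frac{2B\varepsilon\|X\|_*}{\min_ik_is_i}\le2Bd\nu\varepsilon .$$

The same bound holds for $\bar U^\top\mathcal E$. Put

$$\mathcal E'=(I-\bar U\bar U^\top)\mathcal E(I-\bar V\bar V^\top),\qquad \mathcal E''=\mathcal E-\mathcal E' .$$

Then $\mathcal E''=\mathcal E\bar V\bar V^\top+\bar U\bar U^\top\mathcal E(I-\bar V\bar V^\top)$, and each term has rank at most $Bd$. By Cauchy–Schwarz and (7),

$$2\,\mathbb E\Psi(\mathcal E'')\le\frac{\mathbb E\|\mathcal E''\|_*}{\gamma^2}\le\frac{2Bd\sqrt{2\nu\varepsilon}}{\gamma^2}\le2\sqrt2\,Bd\,e^{-\ell/8}\le\frac{Bd}4 .$$

The matrices $\mathcal E'$ and $\Delta$ are orthogonal on both sides. Using (1) twice,

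$$\Psi(\mathcal E+\Delta)\ge\Psi(\mathcal E')+\Psi(\Delta)-\Psi(\mathcal E'')\ge\Psi(\mathcal E)+\frac{Bd}2-2\Psi(\mathcal E'').$$

The next error is $\mathcal E_t+\Delta-(O_{t+1}-O_t)$. One more use of (1) gives

$$\mathbb E\Psi(\mathcal E_{t+1})\ge\mathbb E\Psi(\mathcal E_t)+\frac{Bd}4-\mathbb E\,\mathrm{rank}(O_{t+1}-O_t).$$

Since $0\le\Psi\le m$, summing over a long horizon proves the claim.

It remains to choose the parameters.

- If $\log\rho\le\ell$, take $k_i=B$ and $d=\lfloor\min\{\rho,\ell^2/80\}\rfloor$. Then $\sum_ik_i\le m$ and $\nu\le e^{dh}\le e^{\ell/4}$. So $R=\Omega(\min\{m,B\ell^2\})$, and $\log(2\rho/\varepsilon)\le3\ell$.
- If $\log\rho>\ell$, take $k_i=B\lceil1/s_i\rceil$ and $d=\lfloor\ell\log\rho/40\rfloor$. Then $\nu\le2$. Also $e^{dh}\le\sqrt\rho$ and $2d\le(\log\rho)^2/20\le\sqrt\rho$, so $\sum_ik_i\le2Bde^{dh}\le m$. So $R=\Omega(B\ell\log\rho)$, and $\log(2\rho/\varepsilon)\le3\log\rho$.

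Each choice gives the stated bound. ∎

### A.6 Proof of Proposition 5

Give $M$ exactly $r+1$ singular values equal to one, and let the others equal $\sqrt{r/m}$. Then $\|M\|_*\ge\sqrt{rm}$ and $\|M\|_F^2\le3r$.

Normalize $\|O\|_2=1$. Weyl's inequality gives $|c|=\sigma_{r+1}(O-L)\le1$. If $P$ projects onto the column space of $L$, then

$$\langle M,O\rangle=\langle M,PO\rangle+c\,\|(I-P)M\|_F^2\le r+3r .$$

Dividing by $\|M\|_*$ proves the bound. ∎
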